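# GAUSSIAN EQUIVALENCE AND BLIND SOURCE INFERENCE IN LARGE SENSOR NETWORKS UNDER WEAKLY DEPENDENT NOISE OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large array methods for unknown noise usually treat its covariance as the only unknown. In this paper the noise is thermal noise plus a stationary, circular, weakly dependent interference, which may be non-Gaussian and dependent in both space and time. Its law is unknown and no noise-only record is available. With $N$ sensors and proportionally many snapshots, the problem is governed by the spectral density $J$ of the score of the noise. Outside a countable set of thermal noise levels, and for every source law satisfying norm and covariance bounds, the mutual information agrees to $o(N)$ with that under Gaussian noise of spectrum $1/J$. A receiver that knows only the source law recovers the posterior up to an arbitrarily small relative entropy per sensor. For sources with independent sub-Gaussian entries and generic powers, a blind eigenvalue algorithm counts the sources above an explicit threshold and estimates their powers. For Gaussian channels and symbols, its channel estimate comes arbitrarily close to the best one available to a receiver that knows the noise law.

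**Index Terms**— Random matrix theory, non-Gaussian noise, Fisher information, source detection, power estimation.

## 1. INTRODUCTION

Consider $N$ sensors recording $T$ snapshots of $K$ sources, where $K$ is fixed and $N/T\to c\in(0,\infty)$. The noise contains clutter or interference whose distribution is not known. Two questions arise: how much can be learned about the sources in such noise, and how much is lost by not knowing its law?

For Gaussian noise correlated in time or in space, Vinogradova, Couillet, and Hachem [1], [2] count the sources and estimate their powers above a threshold $p_{\rm lim}$. Their benchmark is a receiver that whitens the data with the true covariance. Correlation in both dimensions is left aside in [2]. Blind whitening was later obtained for Toeplitz covariances [3], [4]. Whitening is itself suboptimal: Zhang and Mondelli [5] found the recovery threshold for Gaussian noise with a *known* Kronecker covariance, and a spectral method reaching it under a technical condition.

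For *independent* noise entries, a non-Gaussian law can be replaced by a Gaussian one with the same Fisher information [6]–[8]. Applying the score to each entry then improves eigenvalue methods [9], and the score can be learned from the data [10]. Independent entries with a known variance profile are treated in [11]–[15], and rotationally invariant noise in [16]. These results do not cover general stationary noise, even when its law is known.

We answer both questions for the noise fields of Assumption 1.

- For all but countably many thermal noise levels, the noise is equivalent in mutual information to Gaussian noise of spectrum $1/J$, and its law is not needed to approximate the posterior (Theorem 2). The sources may be discrete, sparse, or dependent, subject to Assumption 2.
- For independent sub-Gaussian source entries and generic powers, a blind algorithm counts the sources above $p_*=\sqrt c/\|J\|_{\rm op}$ and estimates their powers and channels (Theorem 3).
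- For Gaussian channels and symbols, knowing the noise law improves neither this recovery threshold nor the limiting channel accuracy (Theorem 4).

The receivers depend on an order $d$, and optimality is reached by letting $T\to\infty$ and then $d\to\infty$. The impossibility results concern estimation. We make no such claim for the binary test of $K=0$.

Section 2 gives the background and the model, and Section 3 the results. The proofs are in Section 4, and Section 5 works out an example.

## 2. BACKGROUND ON RMT AND SYSTEM MODEL

### 2.1. Background

The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. We set $(A,B)=\operatorname{Re}\operatorname{tr}A^HB$. "W.h.p." means with probability tending to one. We use the following results of random matrix theory (RMT).

**Theorem 1.**

*(a) [17] A matrix with independent centered entries satisfies*
$$\mathbb E\|M\|\le C\Big[\max_i\Big(\sum_j\mathbb E|M_{ij}|^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E|M_{ij}|^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E|M_{ij}|^4\Big)^{1/4}\Big].$$

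*(b) [14, Cor. 2.3 and (1.6)], [18] Let $X$ be a centered Hermitian Gaussian $n\times n$ matrix whose entries have a covariance matrix of norm $O(1/n)$. For deterministic Hermitian $D$ and $M\succ0$,*
$$\lambda_{\min}(D-X)\ge\lambda_{\min}(D-M^{-1}-\mathbb E XMX)-o_P(1).$$

*(c) [19] Let $X'$ be a sum of independent centered Hermitian matrices of norm $O(n^{-1/2})$, with the same covariance as $X$. Then $\lambda_{\min}(D-X')-\lambda_{\min}(D-X)\to0$ in probability.*

### 2.2. System model

The received $N\times T$ matrix is
$$Y=x+V,\qquad x=\sum_{k=1}^K\sqrt{p_k/N}\,h_ks_k^H. \tag{1}$$
Here $p_1\ge\dots\ge p_K>0$ are the powers, $h_k\in\mathbb C^N$ the channels, and $s_k\in\mathbb C^T$ the symbols. The vector $\theta$ collecting all $h_k,s_k$ is independent of the noise.

**Assumption 1.** *$V$ is the $N\times T$ window of a field $v_a=u_a+\sigma w_a$, $a\in\mathbb Z^2$, where $\sigma>0$ and $w$ is i.i.d. $\mathcal{CN}(0,1)$ and independent of $u$. The law of $u$ is invariant under $u\mapsto e^{\imath\varphi}u$, and $\mathbb E|u_0|^4<\infty$. For some i.i.d. field $\epsilon$ we have $u_a=\mathsf F(\epsilon_{a+\cdot})$, and for each $\rho\ge1$ there is a field $u^{(\rho)}_a=\mathsf F_\rho(\epsilon_{a+b},|b|\le\rho)$ with*
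$$\|u_0-u_0^{(\rho)}\|_{L^4}\le C\rho^{-3}.$$

This assumption holds throughout. It covers exponentially decaying space–time filters driven by circular i.i.d. innovations with four moments, also after a phase-equivariant Lipschitz nonlinearity. It includes the Gaussian ARMA noise of [1] when its spectrum is positive.

### 2.3. The Fisher spectrum

We identify a sequence $g$ on $\mathbb Z^2$ with its symbol $\sum_ag(a)e^{2\pi\imath(a_1\omega_1-a_2\omega_2)}$ on $[0,1)^2$, and write $*$ for convolution. The spectral density of a centered stationary field $\xi$ is the symbol of $a\mapsto\mathbb E\xi_a\xi_0^H$.

The *score field* is $z_a=\sigma^{-1}\mathbb E[w_a\mid v]$. Gaussian integration by parts gives, with Wirtinger derivatives,
$$\mathbb E[\psi(v)\bar z_a]=\mathbb E[\partial\psi/\partial v_a] \tag{2}$$
for smooth $\psi$ of finitely many coordinates with bounded derivatives. By Jensen's inequality, $z$ has a spectral density $J\le\sigma^{-2}$. We call $J$ the *Fisher spectrum*.

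By (2), the cross-spectrum of $v$ and $z$ equals 1. Hence $J\ge1/S_v$, where $S_v$ is the (bounded) spectral density of $v$. Equality holds for Gaussian noise.

Let $F(\beta)$ be the value of $\mathbb E|z_0|^2$ when $\sigma^2$ is replaced by $\beta$. Adding noise decreases Fisher information, so $F$ is nonincreasing. We call $\sigma$ *regular* if $F$ is continuous at $\sigma^2$. For each $u$, all but countably many $\sigma$ are regular.

## 3. GAUSSIAN EQUIVALENCE, SOURCE DETECTION, AND ESTIMATION

### 3.1. Score estimation

The receiver learns $z$ from $Y$ by a filtered form of score matching [20]. Let $\phi_1(v)=v_0(1+|v_0|^2)^{-1/2}$. Let $\phi_2,\phi_3,\dots$ enumerate the functions
$$\int_0^1e^{-2\pi\imath\varphi}\exp\Big(\imath\operatorname{Re}\Big(e^{2\pi\imath\varphi}\sum_ab_av_a\Big)\Big)d\varphi,$$
where $b$ is finitely supported with entries in $\mathbb Q+\imath\mathbb Q$. These functions are bounded, have bounded derivatives, and are equivariant: $\phi_j(e^{\imath\varphi}v)=e^{\imath\varphi}\phi_j(v)$.

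Fix $d\ge1$ and set $\Phi_a(v)=(\phi_j(v_{a+\cdot}))_{j\le d}$. Let $S$ be the spectral density matrix of $\Phi$, and $G$ the symbol of $a\mapsto\mathbb E\,\partial\Phi_a/\partial v_0$. Define
$$\Gamma=G^H(S+I/d)^{-1},\qquad J_d=\Gamma G,\qquad \zeta=\Gamma*(\Phi(v)+d^{-1/2}\chi). \tag{3}$$
The dither $\chi_a\in\mathbb C^d$ has independent entries, uniform on the unit circle, drawn by the receiver.

Let $r=\lfloor\log N\rfloor$. The receiver estimates $G$ by averaging the derivatives of $\Phi(Y)$ over the window, and $S$ by the sample covariances of $\Phi(Y)$ at lags $|a|\le r$. Substitution in (3) gives $\hat\Gamma$ and $\hat J$. It then forms
$$Z=\hat\Gamma*(\Phi(Y)+d^{-1/2}\chi),$$
setting unavailable inputs to zero and discarding a border of width $r$. We keep the notation $N\times T$ for the trimmed window. Vectors are restricted to it or padded with zeros as needed.

### 3.2. Gaussian equivalence

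**Assumption 2.** *Almost surely,*
$$\|\theta\|^2\le CN,\qquad\|\theta\|_\infty\le C\log N. \tag{4}$$
*Moreover, $\mathbb E|\operatorname{tr}M^Hx|^2\le C\|M\|_F^2/N$ for every deterministic $M$.*

No independence within $\theta$ is required, so random powers and absent sources are included. Independent centered sub-Gaussian entries satisfy the assumption after an event of superpolynomially small probability is discarded.

Let $\mathcal A$ be any side information such that $(\theta,\mathcal A)$ is independent of the noise. It may be empty. Let $\Pi$ be the law of $\theta$ given $\mathcal A$, and $\Pi_Y$ its law given $(\mathcal A,Y)$. With $x'=x(\theta')$, define the *blind posterior*
$$\hat\Pi_Y(d\theta')\propto\exp\big(2(Z,x')-(x',\hat J*x')\big)\,\Pi(d\theta'). \tag{5}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\sigma$ be regular. Let $V^G$ be a stationary circular Gaussian field of spectral density $1/J$, independent of $(\theta,\mathcal A)$. Then*
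$$I(\theta;x+V\mid\mathcal A)-I(\theta;x+V^G\mid\mathcal A)=o(N). \tag{6}$$
*Furthermore, for every $\eta>0$,*
$$\lim_{d\to\infty}\limsup_{T\to\infty}\mathbb P\big(D_{\rm KL}(\Pi_Y\|\hat\Pi_Y)>\eta N\big)=0. \tag{7}$$

Both statements translate into estimation errors when a pilot $\sqrt\lambda\,\theta+W$, with $W$ standard Gaussian, is also observed. By (6) and the I-MMSE relation [21], the minimum mean square errors under $V$ and $V^G$, integrated over any bounded interval of $\lambda$, agree to $o(N)$. By [22], the excess error of the blind posterior mean over the Bayes estimator, integrated over all $\lambda>0$, equals the relative entropy in (7).

### 3.3. Source detection and power estimation

Evaluating (5) requires the source law and may be expensive. The next method needs only filtering and eigenvalue computations.

Let $\mathbb X$ be the disjoint union of two copies of the circle $[0,1)$, with measure $\mu=d\omega_1\oplus c^{-1}d\omega_2$. For $f=(f_1,f_2)$ set
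$$\mathcal Jf=\Big(c^{-1}\!\int J(\cdot,\omega_2)f_2(\omega_2)d\omega_2,\ \int J(\omega_1,\cdot)f_1(\omega_1)d\omega_1\Big).$$
This operator is self-adjoint on $L^2(\mu)$. Define
$$p_*=\|\mathcal J\|^{-1}=\sqrt c/\|J\|_{\rm op},$$
where $\|J\|_{\rm op}$ is the norm of the integral operator with kernel $J$ on $L^2[0,1]$. For $\tau>0$, let $q:\mathbb X\to[0,1)$ be the largest solution of
$$\frac{q}{1-q}=\tau\mathcal Jq,\qquad\text{and set}\quad Q(\tau)=\int_0^1q_1. \tag{8}$$

Replacing $J$ by $J_d$ defines $\mathcal J_d$, $p_{*,d}$, and $Q_d$. For $\tau>p_{*,d}$, let $m=1-q$ for the kernel $J_d$, and let $\kappa_1(\tau)\ge\kappa_2(\tau)\ge\cdots$ be the positive eigenvalues of $\tau m^{1/2}\mathcal J_dm^{1/2}$. We will see that $1=\kappa_1>\kappa_2$. Set
$$\nu(\tau,p)=\#\{j:p\,\kappa_j(\tau)^2>\tau\}.$$
Hats denote the same quantities computed from $\hat J$ and $N/T$.

Let $\mathcal T(f)$ be block diagonal, with the Toeplitz matrices of symbols $f_1,f_2$ and sizes $N,T$ as blocks. Define
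$$\mathcal D(M)=\frac1{\sqrt N}\begin{pmatrix}0&M\\M^H&0\end{pmatrix},\qquad B(\tau)=I+\tau\mathcal T(\hat{\mathcal J}1)-\sqrt\tau\,\mathcal D(Z). \tag{9}$$
This is a stationary counterpart of the matrix studied in [12]–[14]. The idea of tuning such a matrix to a zero crossing appears in [23].

Let $n(\tau)$ be the number of negative eigenvalues of $B(\tau)$. A source of power $p$ creates $\nu(\tau,p)$ of them, which can exceed one when $J_d$ is not a product. For $\varepsilon>0$, we therefore define successively
$$\hat p_k=\sup\Big\{\tau\ge(1+\varepsilon)\hat p_*:\ n(\tau)>\sum_{l<k}\hat\nu\big(\tau,(1+\varepsilon)\hat p_l\big)\Big\}. \tag{10}$$
The procedure stops when the set is empty, and $\hat K$ is the number of powers found. The channel estimate $\hat h_k$ is the normalized upper block of an eigenvector of $B(\hat p_k)$ whose eigenvalue is closest to zero.

Call the powers *generic* if $p_l\kappa_j(p_k)^2\ne p_k$ whenever $p_k>p_{*,d}$, $l\ne k$, and $j\ge1$. This always holds for $K\le1$. Outside a Lebesgue-null set of power vectors, it holds for every $d$.

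**Theorem 3.** *Let Assumption 1 hold, let the entries of $\theta$ be independent, centered, of unit variance, and uniformly sub-Gaussian, and let the powers be generic. For every $d$ and every sufficiently small $\varepsilon$, w.h.p.*
$$\hat K=\#\{k:p_k>p_{*,d}\}.$$
*For each of these sources, in probability,*
$$\hat p_k\to p_k,\qquad|\hat h_k^Hh_k|^2/N\to Q_d(p_k)>0.$$
*As $d\to\infty$, $p_{*,d}\downarrow p_*$ and $Q_d\uparrow Q$. In particular, for large $d$ exactly the sources above $p_*$ are counted.*

### 3.4. Optimality of the channel estimate

**Theorem 4.** *Let Assumption 1 hold and let $\theta$ have i.i.d. $\mathcal{CN}(0,1)$ entries. Let $\tilde h$ be any unit vector computed from $Y$, the powers, and the noise law. Then, for each $k$,*
$$\limsup_{T\to\infty}\mathbb E|\tilde h^Hh_k|^2/N\le Q(p_k),$$
*and $Q(p_k)=0$ if $p_k\le p_*$.*

Theorems 3 and 4 hold for every $\sigma>0$. They describe uncalibrated arrays. The threshold $p_*$ need not be a barrier when the channel is known up to an angle.

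## 4. PROOFS

### 4.1. The estimated score

Consider a centered field whose entries depend only on the variables $(\epsilon,w,\chi)$ within distance $\rho$. Its entries are independent on each coset of $(2\rho+1)\mathbb Z^2$. If its window $M$ is supported on at most a fraction $\delta$ of each row and column, Theorem 1(a) gives
$$\mathbb E\|M\|\le C\rho^2\delta^{1/4}\sqrt N\max_a\|M_a\|_{L^4}. \tag{11}$$

Put $v^{(\rho)}=u^{(\rho)}+\sigma w$. For a Lipschitz function $\psi$ of finitely many coordinates, let $[\psi(v)]$ be the window of the centered field $\psi(v_{a+\cdot})-\mathbb E\psi$. Telescoping over the radii $2^j\rho$ and using (11),
$$\mathbb E\|[\psi(v)]-[\psi(v^{(\rho)})]\|\le C\sqrt N/\rho,\qquad\mathbb E\|[\psi(v)]\|\le C\sqrt N. \tag{12}$$

Approximation at a radius proportional to $|a|$ shows that the covariances of these fields at lag $a$ are $O(|a|^{-3})$, uniformly in $\rho$. Thus $S$ has summable coefficients. By Wiener's lemma, so do $\Gamma$ and $J_d$.

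**Lemma 1.** *The field $\zeta$ has the continuous spectral density $J_d>0$. Moreover, $J_d\uparrow J$ almost everywhere and $\mathbb E|z_0-\zeta_0|^2=\int(J-J_d)$.*

*Proof.* By (2), $G$ is the cross-spectrum of the dithered features with $z$. Hence $\zeta$ is the orthogonal projection of $z$ on their closed linear span. Its spectrum is $J_d$, and that of $z-\zeta$ is $J-J_d\ge0$.

The first entry of $G$ is a positive constant, so $J_d>0$. The formula
$$J_d=\max_{b\in\mathbb C^d}\big(2\operatorname{Re}b^HG-b^HSb-\|b\|^2/d\big)$$
shows that $J_d$ increases with $d$.

Trigonometric polynomials with rational frequencies are dense in $L^2$ of the law of $v$. Phase averaging is the orthogonal projection onto the equivariant functions, which include $z_0$. So $z_0$ is an $L^2$ limit of finite combinations $\psi=\sum b_j\phi_j$. For each of these and large $d$, the projection error is at most $\mathbb E|z_0-\psi|^2+\|b\|^2/d$. It therefore tends to zero. ∎

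Let $\gamma$ be the circular Gaussian field of spectrum $J_d$. A field and its window are denoted by the same letter.

**Lemma 2.** *For every $\eta>0$ there are matrices $\zeta^\circ,\gamma^\circ$ such that, for large $T$,*
$$\mathbb E\|\zeta-\zeta^\circ\|+\mathbb E\|\gamma-\gamma^\circ\|\le\eta\sqrt N.$$
*The matrix $\zeta^\circ$ is a sum of independent, centered, uniformly bounded matrices supported on disjoint cells of bounded size. The matrix $\gamma^\circ$ is Gaussian with the same real covariance.*

*Proof.* In (3), truncate $\Gamma$, replace $v$ by $v^{(\rho)}$, and center. By (12), the resulting field $\zeta'$ can be made arbitrarily close to $\zeta$ in the norm $N^{-1/2}\mathbb E\|\cdot\|$. By dominated convergence, the real covariance sequences are also close in $\ell^1$.

Gaussian matrices with covariance operators $\Sigma,\Sigma'$ can be coupled at expected distance at most
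$$C\sqrt{N\|\Sigma-\Sigma'\|}. \tag{13}$$
Indeed, apply $\Sigma^{1/2}$ and $\Sigma'^{1/2}$ to the same white noise. The difference has covariance at most $\|\Sigma-\Sigma'\|I$. Thus the Gaussian counterpart $\gamma'$ of $\zeta'$ is close to $\gamma$.

Let $\rho'$ be the dependence radius of $\zeta'$. In both fields, erase the sites where $a_1+a_2$ or $a_1-a_2$ lies in $[0,4\rho']$ modulo $L$. The remaining cells have bounded size and depend on disjoint sets of i.i.d. variables. A fraction $O(\rho'/L)$ of each row and column is erased. By (11), its effect is arbitrarily small for large $L$. ∎

**Lemma 3.** *Let $Z^0$ be computed like $Z$, with $\Gamma$ in place of $\hat\Gamma$. Uniformly over $\theta$ satisfying (4),*
$$\|\hat J-J_d\|_\infty=o_P(1),\quad\|Z-Z^0\|=o_P(\sqrt N),\quad\mathbb E\|Z^0-\zeta-J_d*x\|=o(\sqrt N).$$

*Proof.* By (4),
$$\max_a|x_a|\le CN^{-1/2}\log^2N,\qquad\|x\|_*\le C\sqrt N. \tag{14}$$
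Replacing $Y$ by $V$ therefore changes each empirical coefficient by $O(N^{-1/2}\log^2N)$. Each coefficient computed from $V$ has standard deviation $O(r/N)$. There are $O(r^2)$ lags, so $\hat G$ and $\hat S$ converge in $\ell^1$. Inversion is continuous in this Banach algebra, so $\hat\Gamma$ and $\hat J$ also converge in $\ell^1$.

Now expand $\Phi(V+x)$ to first order. The remainder has Frobenius norm at most $C\max|x_a|\,\|x\|_F=O(\log^2N)$. By circularity, the derivatives in $\bar v$ have mean zero. The mean of the linear term is thus $G*x$.

The centered part of the linear term is a finite sum of matrices
$$N^{-1/2}\operatorname{diag}(h)\,[\psi(v)]\operatorname{diag}(s)^H,$$
with bounded coefficients. Here $\psi$ is a derivative of a feature, and $h,s$ are shifts of source vectors or their conjugates. By (12), each has expected norm $O(\log^2N)$. Hence $\mathbb E\|\Phi(Y)-\Phi(V)-G*x\|=O(\log^2N)$, componentwise.

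Every shifted window that enters the convolution with $\Gamma$ has expected norm $O(\sqrt N)$. The lags $|a|>r/2$ therefore contribute $o(\sqrt N)$, and the other lags do not reach the border. The same bound controls the effect of $\hat\Gamma-\Gamma$. ∎

The border of $x$ has polylogarithmic Frobenius norm, so Lemma 3 holds whether or not $x$ is trimmed.

### 4.2. Proof of Theorem 2

For a positive semidefinite real-linear operator $P$ on $\mathbb C^{N\times T}$, let
$$\mathcal I(P)=I(\theta;P^{1/2}x+W\mid\mathcal A),$$
with $W$ standard complex Gaussian. This function is increasing and concave [21]. Precisions of independent observations add, so $\mathcal I(P+P')\le\mathcal I(P)+\mathbb E(x,P'x)$. Applying this to the positive and negative parts of a difference, Assumption 2 gives
$$|\mathcal I(P)-\mathcal I(P')|\le C\|P-P'\|_*/N. \tag{15}$$

Let $P_J$ be convolution by $J$, compressed to the window. Since $J$ is bounded above and below, approximation by trigonometric polynomials gives $\|P_JP_{1/J}-I\|_F=o(N)$. By (15), the Gaussian term in (6) is therefore $\mathcal I(P_J)+o(N)$. Trimming changes it by $O(r)$. Also,
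$$0\le\mathcal I(P_J)-\mathcal I(P_{J_d})\le CN\!\int(J-J_d), \tag{16}$$
with $C$ independent of $d$.

For the upper bound, we reveal enough of the noise to split it into independent cells. We then show that this disclosure adds no Fisher information in the limit.

*Step 1: independent cells.* Set $\rho=\lceil N^{1/5}\rceil$, $L=\lceil N^{1/4}\rceil$, and $\beta_N=\sigma^2-1/\log N$. Write $u'=u^{(\rho)}$ and split the thermal noise, so that
$$Y=(x+v')+e,\qquad v'=u'+\sqrt{\beta_N}\,w',\qquad e=u-u'+(\log N)^{-1/2}w''.$$
Tile $\mathbb Z^2$ by squares of side $L$. Let $\mathcal G$ consist of the $\epsilon_a$ whose $\rho$-neighborhood meets at least two squares. Given $\mathcal G$, the restrictions $v'_b$ of $v'$ to the different squares $b$ are independent.

Give the receiver $x+v'$, $e$, and $\mathcal G$. By the Gaussian channel bound, $e$ adds at most $\log N\;\mathbb E\|u-u'\|_F^2=o(N)$ to the information. Thus
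$$I(\theta;Y\mid\mathcal A)\le I(\theta;x+v'\mid\mathcal G,\mathcal A)+o(N). \tag{17}$$

*Step 2: Gaussian cells.* Let $z'=\beta_N^{-1/2}\mathbb E[w'\mid v',\mathcal G]$, where only the window of $v'$ is observed. Define $P_b$ by $(\Delta,P_b\Delta)=2\mathbb E[(z_b',\Delta)^2\mid\mathcal G]$.

Let $f_b$ be the density of $v'_b$ given $\mathcal G$, and set $L_b(\Delta)=f_b(v_b'+\Delta)/f_b(v_b')$. The information on the right of (17) equals
$$-\mathbb E\log\int\prod_bL_b(x_b-x_b')\,\Pi(d\theta'). \tag{18}$$
Moreover,
$$L_b(\Delta)=\mathbb E\big[\exp\big(-2\beta_N^{-1/2}(w_b',\Delta)-\|\Delta\|_F^2/\beta_N\big)\,\big|\,v'_b,\mathcal G\big].$$

Work conditionally on $\mathcal G$. Let $\langle\cdot\rangle$ be an average over $\|\Delta\|_F\le\delta\le1$ that does not depend on $v'_b$, and let $\bar\Delta=\langle\Delta\rangle$. The last display and Jensen's inequality give
$$\langle L_b\rangle=1-2(z_b',\bar\Delta)+O(\delta^2),\qquad(z'_b,\bar\Delta)=O(\delta),\qquad\langle L_b\rangle^{-1}=O(1)$$
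in every $L^j$ norm, $j<\infty$, with constants independent of the cell size. Since $\langle L_b\rangle$ has mean one, Taylor's formula yields
$$-\mathbb E[\log\langle L_b\rangle\mid\mathcal G]=(\bar\Delta,P_b\bar\Delta)+O(\delta^3).$$
The Gaussian ratio $\exp(-2(W_b,P_b^{1/2}\Delta)-(\Delta,P_b\Delta))$ has the same expansion.

Replace the factors of (18) by these Gaussian ratios one at a time, as in the Lindeberg argument of [7]. At each step, the other factors define the average $\langle\cdot\rangle$. By (14) we may take $\delta=CLN^{-1/2}\log^2N$, so the total error is $O(N^2L^{-2}\delta^3)=o(N)$. Concavity now gives
$$I(\theta;Y\mid\mathcal A)\le\mathcal I(\bar P)+o(N),\qquad\bar P=\mathbb E\bigoplus_bP_b. \tag{19}$$

*Step 3: the score is unchanged.* For fixed $\beta>0$, compare the differential entropies, on the window, of $u+\sqrt\beta w$ and of $u'+\sqrt\beta w$ given $\mathcal G$. They differ by $o(N^2)$, for two reasons.

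First, along the segment from $u$ to $u'$, the derivative of the entropy is $2\mathbb E(u'-u,\mathsf z)$. The score $\mathsf z$ at the intermediate point satisfies $\mathbb E\|\mathsf z\|_F^2\le NT/\beta$. The change is thus $O(N^2\rho^{-3})$.

Second, the sites farther than $2\rho$ from every other square are jointly independent of $\mathcal G$. Each of the remaining $O(N^2\rho/L)$ sites adds at most $\mathbb E|u_0'|^2/\beta$ to the information about $\mathcal G$.

Let $F_N(\beta)$ and $\tilde F_N(\beta)$ be the Fisher informations per site in these two models. Both are nonincreasing and at most $1/\beta$. Martingale convergence gives $F_N\to F$. By de Bruijn's identity and the entropy comparison,
$$\int_{\beta_0}^{\beta_1}\tilde F_N\to\int_{\beta_0}^{\beta_1}F\qquad(0<\beta_0<\beta_1<\sigma^2).$$
Monotonicity gives $\limsup\tilde F_N(\beta_N)\le F(\beta_0)$. Since $\sigma$ is regular, it follows that $\limsup\tilde F_N(\beta_N)\le\mathbb E|z_0|^2$.

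Let $\psi$ be a finite combination of features. Identity (2) also holds for $(v',z')$, and $v'_0\to v_0$ in $L^2$. Therefore
$$\limsup\frac1{NT}\sum_a\mathbb E|z_a'-\psi(v'_{a+\cdot})|^2\le\mathbb E|z_0|^2-2\operatorname{Re}\mathbb E\frac{\partial\psi}{\partial v_0}+\mathbb E|\psi|^2=\mathbb E|z_0-\psi|^2.$$
The right side can be made arbitrarily small, so $\mathbb E\|z'-z\|_F^2=o(N^2)$.

The operators $\bar P$ and $P_J$ are twice the real covariances of $z'$ and $z$. By Cauchy–Schwarz, $\|\bar P-P_J\|_*=o(N^2)$. From (15) and (19),
$$I(\theta;Y\mid\mathcal A)\le\mathcal I(P_J)+o(N). \tag{20}$$

*Step 4: the blind posterior.* Let $\Pi_Y^0$ be (5) with $Z^0,J_d$ in place of $Z,\hat J$. By Lemma 3 and (14),
$$\mathbb E\log\frac{d\Pi^0_Y}{d\Pi}(\theta)=-\mathbb E\Psi(\zeta)+o(N),$$
where
$$\Psi(M)=\log\int\exp\big(2(M,x'-x)-(x'-x,P_{J_d}(x'-x))\big)\Pi(d\theta').$$
The function $\Psi$ is $C\sqrt N$-Lipschitz in operator norm, and its third partial derivatives are $O(N^{-3/2}\log^6N)$. Lemma 2 and replacement of one cell at a time give $\mathbb E\Psi(\zeta)=\mathbb E\Psi(\gamma)+o(N)$. Also $-\mathbb E\Psi(\gamma)=\mathcal I(P_{J_d})$. Hence
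$$0\le\mathbb E D_{\rm KL}(\Pi_Y\|\Pi^0_Y)=I(\theta;Y\mid\mathcal A)-\mathcal I(P_{J_d})+o(N).$$

With (16), (20), and Lemma 1, this proves (6). It also bounds the expected relative entropy by $CN\int(J-J_d)+o(N)$. By Lemma 3, the exponents defining $\Pi_Y^0$ and $\hat\Pi_Y$ differ by $o_P(N)$ uniformly in $\theta'$. Markov's inequality gives (7). ∎

### 4.3. Behavior of the extreme eigenvalues

Let $\Lambda\ge0$ be constant on each circle of $\mathbb X$. We also write $\Lambda$ for $\mathcal T(\Lambda)$. Extend (8) to
$$q/(1-q)=\Lambda+\tau\mathcal Jq, \tag{21}$$
and likewise for $\mathcal J_d$. The associated map $q\mapsto1-(1+\Lambda+\tau\mathcal Jq)^{-1}$ is increasing. Its iterates from 1 decrease to the largest solution, which dominates every subsolution. This solution increases with $\Lambda$ and $\tau J$, and it decreases to the solution of (8) as $\Lambda\downarrow0$.

**Lemma 4.** *For either kernel, (8) has a nonzero solution exactly when $\tau$ exceeds the corresponding threshold, and that solution is unique. Moreover, $p_{*,d}\downarrow p_*$ and $Q_d\uparrow Q$.*

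*Proof.* The kernels are bounded above and below, so a nonzero solution is bounded away from 0 and 1. It satisfies
$$\tau\langle q,\mathcal Jq\rangle=\int\frac{q^2}{1-q}\,d\mu>\int q^2d\mu,$$
which forces $\tau\|\mathcal J\|>1$. Conversely, under this condition a small multiple of the Perron eigenfunction is a subsolution.

If $q'\le q$ are nonzero solutions, symmetry of $\mathcal J$ gives $\int qq'/(1-q)\,d\mu=\int qq'/(1-q')\,d\mu$. Hence $q=q'$.

Finally, $J_d\uparrow J$ in $L^2$, so the thresholds converge. The solutions for $J_d$ increase to a solution for $J$, which is nonzero when $\tau>p_*$. ∎

Now fix $d$, let $q$ be the largest solution of (21) for $J_d$, and put $m=1-q$. Suppose that either $\Lambda>0$, or $\Lambda=0$ and $\tau>p_{*,d}$. Then $q$ is continuous with values in $(0,1)$, and
$$\tau m\mathcal J_dq=q-m\Lambda.$$
By the Perron–Frobenius theorem, the top eigenvalue of $\mathcal M=\tau m^{1/2}\mathcal J_dm^{1/2}$ is less than 1 in the first case. In the second case it equals 1 and is simple.

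Define the noise-only matrix
$$A=\mathcal T(D)-\sqrt\tau\,\mathcal D(\zeta),\qquad D=1+\Lambda+\tau\mathcal J_d1=1/m+\tau\mathcal J_dm.$$

**Lemma 5.** *For some $\delta>0$, w.h.p. $\delta I\preceq A\preceq\delta^{-1}I$. For continuous $f$, in probability,*
$$N^{-1}\operatorname{tr}\mathcal T(f)A^{-1}\to\int fm\,d\mu.$$

*Proof.* The spectrum of $\mathcal D(\zeta)$ is symmetric, so the upper bound follows from the lower one. For small $\eta>0$, set $m'=m+\eta q$. Since $\tau\mathcal J_dq\le q/m$,
$$1/m'+\tau\mathcal J_dm'\le D-\eta q(m^{-2}-m^{-1})+O(\eta^2)\le D-\delta_\eta \tag{22}$$
for some $\delta_\eta>0$.

First replace $\zeta$ by the periodic Gaussian field of spectrum $J_d$ and periods $N+r$, $T+r$. Replace Toeplitz matrices by circulants. In the Fourier basis, $D$ is diagonal and the noise has independent entries with variance profile $J_d/N$. Theorem 1(b), with $M=\operatorname{diag}(m')$, and (22) give the lower bound.

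In that basis, let $g$ be the diagonal of $(A+\lambda I)^{-1}$, and let $\mathsf S$ be the variance matrix of the noise dilation. For continuous $f$, $\mathsf Sf=\mathcal J_df+o(1)$ on the grid. The Schur complement formula and the Hanson–Wright inequality give
$$1/g=D+\lambda-\tau\mathsf Sg+o_P(1),$$
uniformly in the index and in $\lambda\in[0,\lambda_0]$. Here all principal minors obey the same lower bound, and removing one index changes $\mathsf Sg$ by $O(1/N)$.

For large $\lambda_0$, we have $g<m'$ at $\lambda=\lambda_0$. As $\lambda$ decreases, a first contact between $g$ and $m'$ would contradict (22). Since $\eta$ is arbitrary, $g\le m+o_P(1)$ at $\lambda=0$.

For the reverse bound, set $m_0=0$ and $m_{j+1}=(D-\tau\mathcal J_dm_j)^{-1}$. Induction gives $g\ge m_j-o_P(1)$. The $m_j$ increase to $m$, uniformly by Dini's theorem. This proves the lemma for the periodic model.

Compression to the original window preserves the lower bound. The inverse of the compression and the compression of the inverse differ by a bounded matrix of rank $O(r)$, so the trace limit is also preserved. By (13) and Lemma 2, passing to $\gamma$ and then to $\gamma^\circ$ perturbs $A$ by an arbitrarily small amount in norm.

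Theorem 1(c) transfers the lower bound from $\gamma^\circ$ to $\zeta^\circ$. For the trace, the derivatives of order $j\le3$ of $N^{-1}\operatorname{tr}\mathcal T(f)(A-\imath\eta I)^{-1}$ in the noise entries are $O(N^{-1-j/2})$. Replacing the cells one at a time changes the expectation of any smooth bounded function of this trace by $O(N^{-1/2})$. The lower bound lets us send $\eta$ to zero. Lemma 2 then takes us from $\zeta^\circ$ to $\zeta$. ∎

Let $\vartheta=(\vartheta_1,\vartheta_2)=(h_k,s_k)/\sqrt N$. Let $\mathsf Q_i(\Lambda)$ be the $\mu$-integral of $q$ over the $i$th circle.

**Lemma 6.** *Let $\theta$ be as in Theorem 3.*

*(a) For each $j$, the $j$th largest eigenvalue of $I-A^{-1/2}(B(\tau)+\Lambda)A^{-1/2}$ converges in probability to the $j$th largest positive eigenvalue of $\bigoplus_l\sqrt{p_l/\tau}\,\mathcal M$, or to zero if there is none.*

*(b) If $\tau=p_k$, there is a vector $y=(y_1,y_2)$ of norm $O_P(1)$ with*
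$$(B(p_k)+\Lambda)y=\Lambda\vartheta+o_P(1),\qquad\vartheta_i^Hy_i=\mathsf Q_i(\Lambda)+o_P(1).$$

*(c) If $K=1$, then $B(p_1)\vartheta=\vartheta-\sqrt{p_1}\,\mathcal D(\zeta)\vartheta+o_P(1)$.*

*Proof.* Define $U_lf=N^{-1/2}\mathcal T(f)(h_l,s_l)$. The sources are independent of $A$, so quadratic forms in them concentrate around traces. For trigonometric polynomials, $\mathcal T(g)\mathcal T(f)^H-\mathcal T(g\bar f)$ has bounded rank. Lemma 5 and uniform approximation therefore give, for continuous $f,g$,
$$(U_lf)^HU_{l'}g\to\delta_{ll'}\langle f,g\rangle,\qquad(U_lf)^HA^{-1}U_{l'}g\to\delta_{ll'}\langle f,mg\rangle. \tag{23}$$

Let $e_j$ and $\tilde e_j$ be the Fourier characters on the first and second circles, and let $J_d(a)$ be the coefficients of $J_d$. Set
$$E_l=\sum_aJ_d(a)(U_le_{a_1})(U_l\tilde e_{a_2})^H+\text{adjoint}.$$
Writing out the convolution in Lemma 3 gives
$$B(\tau)+\Lambda=A-\sum_l\sqrt{\tau p_l}\,E_l+o_P(1). \tag{24}$$

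The series for $E_l$ is absolutely summable. Without the maps $U_l$, it is the expansion of $\mathcal J_d$. After truncation, the nonzero eigenvalues in (a) are determined by the Gram matrix of finitely many vectors $A^{-1/2}U_le$. By (23), this converges to the Gram matrix of the functions $m^{1/2}e$, in orthogonal copies of $L^2(\mu)$. Removing the truncation proves (a).

For (b), take $y=A^{-1}U_k(q/m)$. By (23), $E_ly=\delta_{lk}U_k\mathcal J_dq+o_P(1)$ and $\vartheta_i^Hy_i\to\mathsf Q_i(\Lambda)$. Now use (24) and $q/m-p_k\mathcal J_dq=\Lambda$.

For (c), (23) gives $E_1\vartheta=\mathcal T(\mathcal J_d1)\vartheta+o_P(1)$. This cancels the Toeplitz term of $B(p_1)$. ∎

### 4.4. Proof of Theorem 3

*Counting and powers.* Since $\mathcal J_d1$ is bounded below, w.h.p. $B(\tau)\succ0$ for all $\tau$ beyond some constant. It suffices to work on a compact interval in $(p_{*,d},\infty)$.

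On that interval, uniqueness in Lemma 4, monotonicity, and Dini's theorem show that $q$ is continuous in $\tau$ for the uniform norm. The operator $\hat{\mathcal J}$ lies between $(1\pm o_P(1))\mathcal J_d$ on nonnegative functions. By monotonicity, $\hat q\to q$ uniformly, and hence $\hat\kappa_j\to\kappa_j$ uniformly.

The matrices are Lipschitz in $\tau$, so Lemma 6(a) with $\Lambda=0$ also holds uniformly. Fix $0<\eta<\varepsilon/2$. By Sylvester's law of inertia, w.h.p. for all $\tau$ in the interval,
$$\sum_l\nu(\tau,(1-\eta)p_l)\le n(\tau)\le\sum_l\nu(\tau,(1+\eta)p_l). \tag{25}$$

Suppose that $\hat p_l\to p_l$ for $l<k$. Then w.h.p. the $l$th term of the sum in (10) lies between $\nu(\tau,(1+\eta)p_l)$ and $\nu(\tau,(1+2\varepsilon)p_l)$. Since $\nu(\tau,p)=0$ for $p\le\tau$, the inequality in (10) fails for every $\tau\ge(1+\eta)p_k$. If $p_k\le p_{*,d}$, or if $k=K+1$, the procedure stops.

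Otherwise, by genericity, a small enough $\varepsilon$ satisfies $(1+2\varepsilon)p_{*,d}<p_k$ and
$$p_k/\kappa_j(p_k)^2\notin[p_l,(1+2\varepsilon)p_l]\qquad(l<k,\ j\ge1).$$
Take $\tau=(1-2\eta)p_k$ with $\eta$ small. By continuity, $\nu(\tau,(1-\eta)p_l)=\nu(\tau,(1+2\varepsilon)p_l)$ for $l<k$. Source $k$ adds at least one to the left side of (25). So $\tau$ belongs to the set in (10), and $\hat p_k\to p_k$.

*Channels.* By genericity, exactly one limit in Lemma 6(a), at $\tau=p_k$ and $\Lambda=0$, equals 1. Congruence by $A^{1/2}$ multiplies eigenvalues by factors bounded above and below. Hence $B(\hat p_k)$ has one eigenvalue tending to zero, and the others stay away from zero. Let $\xi=(\xi_1,\xi_2)$ be its unit eigenvector.

Apply Lemma 6(b) with $\Lambda=\lambda f$, where $f=(f_1,f_2)$ is a pair of positive constants. The component $y_\perp$ of $y$ orthogonal to $\xi$ satisfies
$$\|y_\perp\|\le C\lambda(1+\|y\|)+o_P(1).$$
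Taking the inner product with $\xi$ gives $\xi^Hf(y-\vartheta)=o_P(1)$. For small $\lambda$, these relations bound $\|y\|$ independently of $\lambda$, and
$$y=\frac{\xi^Hf\vartheta}{\xi^Hf\xi}\,\xi+O(\lambda)+o_P(1).$$

Put $a_i=\xi_i^H\vartheta_i$, $n_i=\|\xi_i\|^2$, and $\mathsf Q_i=\mathsf Q_i(0)$. Letting $\lambda\downarrow0$ in the second relation of Lemma 6(b),
$$\bar a_i(f_1a_1+f_2a_2)=\mathsf Q_i(f_1n_1+f_2n_2)+o_P(1).$$
Two linearly independent choices of $f$ give $\bar a_ia_j=\mathsf Q_in_j+o_P(1)$. Comparing $(i,j)=(1,2)$ and $(2,1)$ yields $n_1\to\mathsf Q_1/(\mathsf Q_1+\mathsf Q_2)>0$. Therefore
$$|\hat h_k^Hh_k|^2/N=|a_1|^2/n_1\to\mathsf Q_1=Q_d(p_k).$$
Lemma 4 gives the limits in $d$. ∎

### 4.5. Proof of Theorem 4

Revealing the other sources reduces the problem to $K=1$. Write $p=p_1$ and
$$\ell=\vartheta-\sqrt p\,\mathcal D(z)\vartheta.$$
Let $\psi$ be a smooth compactly supported function. Gaussian integration by parts in the channel entry $h_i$, followed by the conjugate of (2), gives
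$$\mathbb E[h_i\bar\theta_j\psi(Y)]=\delta_{ij}\mathbb E\psi(Y)+\sqrt{p/N}\,\mathbb E[(zs)_i\bar\theta_j\psi(Y)].$$
The same calculation applies to the entries of $s$. Hence
$$\mathbb E[\ell\vartheta^H\mid Y,\chi]=I/N. \tag{26}$$
We restrict this identity to the trimmed window. The border contributes $O(r/N)$ to the mean squared norm of $\mathcal D(z)\vartheta$ and of $\vartheta$, which is negligible below.

Write $B=B(p)$. Lemma 6(a) gives $B+\Lambda\succ0$ w.h.p. for every $\Lambda>0$, so $\lambda_{\min}(B)\ge-o_P(1)$. Take $\Lambda=(\lambda,\lambda^2)$ with $0<\lambda<1$. Set $R=(B+\Lambda)^{-1}$ if its norm is at most $2\lambda^{-2}$, which holds w.h.p., and $R=0$ otherwise.

By Lemma 6(b), $y^H\Lambda y\le\lambda\mathsf Q_1(\Lambda)+\lambda^2\mathsf Q_2(\Lambda)+o_P(1)$. Thus
$$\|y_1\|^2\le\mathsf Q_1(\Lambda)+\lambda/c+o_P(1).$$
By Lemma 6(b) and (c),
$$\vartheta=R(B+\Lambda)\vartheta=y+R\ell+\sqrt p\,R\mathcal D(z-\zeta)\vartheta+o_P(1). \tag{27}$$
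Since the sources are independent of the noise, Lemma 1 gives
$$\mathbb E\|\mathcal D(z-\zeta)\vartheta\|^2=\frac{2T}N\int(J-J_d).$$

Let $b=(\tilde h,0)$ and $\alpha=b^H\vartheta$. Multiply (27) by $\bar\alpha b^H$ and take expectations. By (26), the term containing $\ell$ equals $\mathbb E[b^HRb]/N\to0$. The variable $\bar\alpha b^H(\vartheta-R\ell)$ is uniformly integrable, since $\alpha$ has bounded moments of every order and $\ell$ is bounded in $L^2$. Cauchy–Schwarz then gives
$$\limsup_T(\mathbb E|\alpha|^2)^{1/2}\le\big(\mathsf Q_1(\Lambda)+\lambda/c\big)^{1/2}+\frac2{\lambda^2}\Big(\frac{2p}c\int(J-J_d)\Big)^{1/2}.$$
By monotonicity, $\mathsf Q_1(\Lambda)$ is at most its value for the kernel $J$. Let $d\to\infty$ and then $\lambda\downarrow0$. The bound tends to $\sqrt{Q(p)}$, which vanishes for $p\le p_*$ by Lemma 4. ∎

## 5. EXAMPLE

When the sensors have independent noises, $J$ depends only on the temporal frequency, and
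$$p_*=\Big(c\Big/\!\int_0^1J^2\Big)^{1/2}\le\Big(c\Big/\!\int_0^1S_v^{-2}\Big)^{1/2}\le\sqrt c\Big/\!\int_0^1S_v^{-1}.$$
The middle term is the threshold of [5] for Gaussian noise with known covariance. The right side is the threshold of the whitening benchmark of [1]. The first inequality measures the gain from non-Gaussianity. The second is strict for every colored spectrum.

Take the noise used in the simulations of [1]: Gaussian AR(1) noise with covariance $0.6^{|t|}$, and $c=1/2$. Then $J=2.125-1.875\cos2\pi\omega_2$. With random channels, the threshold formulas give the following values.

| Method | Noise knowledge | Threshold |
|---|---|---|
| Eigenvalues of $YY^H$ [1] | none | 2.01 |
| Whitening | exact covariance | 0.33 |
| Theorem 3, $d\to\infty$ | Assumption 1 only | 0.28 |

The blind receiver gains about 8.5 dB over the method of [1], and its threshold is below that of exact whitening.

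## 6. CONCLUSIONS

For thermal noise plus weakly dependent stationary interference, the Fisher spectrum $J$ takes the place of the inverse noise spectrum. At regular thermal levels and under Assumption 2, it determines the mutual information to leading order. It can be learned from the same matrix that contains the sources. For Gaussian sources with generic powers, the resulting eigenvalue algorithm approaches the recovery threshold and channel accuracy of a receiver that knows the noise law. The equivalence at exceptional thermal levels, long-memory interference, and the exact limit for binary detection are not settled here.
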